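# Sequential retesting with few splits: a sharp limit for low-overlap pools and near-sharp limits for error-free group testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooled screening saves tests, but a specimen can be divided only a few times. The HYPER method of Hong et al. places each specimen in $q$ pools and retests every putative positive. For $q=2$ it needs about $3p^{2/3}$ tests per individual at small prevalence $p$. Here we study how far sequential retesting can improve this, assuming noiseless tests, independent infections, fixed $q$ and $p\to0$.

We first consider one round of pools followed by individual retests in any adaptive order. When any two pools share $o(p^{-1/(q+1)})$ individuals, we prove that the optimal number of tests per individual, at sensitivity tending to one, is asymptotically $(q+1)\Lambda_q^{1/(q+1)}p^{q/(q+1)}$. Here $\Lambda_q$ is the smallest expected product of $q$ arbitrarily dependent uniform random variables. For $q=2$ the optimum is about $1.651p^{2/3}$, and large HYPER designs attain it when their assignment table is read by columns.

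We then consider all error-free adaptive procedures that use each specimen at most $q+1$ times, and determine their optimal constant to within 11% for every $q$. It is $2$ for $q=1$, lies between $1.706$ and $1.890$ for $q=2$, and always exceeds the counting bound.

## Introduction

When a disease is rare, one negative test on a pool of specimens clears many people. Dorfman's method<sup>1</sup> tests disjoint pools and then retests the members of the positive ones. Placing each specimen in several pools saves more tests, but every split consumes material and adds a pipetting step. It is therefore useful to know what can be achieved when the number of splits stays small.

Hong et al.<sup>2</sup> introduced HYPER for this setting. Each individual enters $q\le3$ pools, assigned by a hypergraph factorization, and is retested if all of them are positive. For $q=2$ they obtain about $3p^{2/3}$ tests per individual. They note that double pooling<sup>3</sup> and three-stage Dorfman testing<sup>4</sup> give the same figure, and they mention better decoders and extra stages as possible sources of improvement. Aldridge<sup>5</sup> gives lower bounds for two-stage methods, but these do not cover sequential retests.

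The closest results on adaptive methods concern specimens that may enter at most $q+1$ tests, a constraint studied by Gandikota et al.<sup>6</sup> With exactly $np$ positives among $n$ individuals, Tan and Scarlett<sup>7</sup> and Gebhard et al.<sup>8</sup> give an error-free algorithm using about $(q+1)np^{q/(q+1)}$ tests. For $q=2$ this is again the HYPER figure. Their lower bound counts outcome sequences. When evaluated with Stirling's formula, it has the constant

$$B_q=(q+1)e^{-q/(q+1)}.$$

Sequential retesting itself goes back to Sterrett<sup>9</sup>. He retests a positive pool until a positive is found and then pools the remainder again, which lowers Dorfman's constant from $2$ to $\sqrt2$.

We extend Sterrett's stopping rule to overlapping pools and show that the best order of retests solves an optimal transport problem. The matching lower bound allows every adaptive order and every design with small overlaps. A variant of the construction is error-free, and a second lower bound shows that this variant is close to optimal among all error-free procedures with the same number of aliquots.

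Several ingredients are borrowed. The transport problem was solved by Wang and Wang<sup>10</sup>. The notion of an explained pool appears in the SCOMP decoder<sup>11</sup>. Our banded layout is a form of spatial coupling<sup>12</sup>, and the weights in our first lower bound are modelled on belief propagation messages<sup>13</sup>.

## Results

Throughout, tests are noiseless, individuals are positive independently with probability $p\to0$, and $q$ is fixed. We describe the results here. Formal statements and proofs are in Supplementary Methods.

**The order of retests is a coupling problem:** Suppose each individual lies in $q$ pools of size $k$. Retest the putative positives in some order, skipping anyone whose pool has already been explained by a confirmed positive.

Informally, consider a negative individual who still has a fraction $U_j$ of their $j$th pool after them in the order. They are retested with probability about $(kp)^qU_1\cdots U_q$. Across individuals, each $U_j$ is uniform on $[0,1]$, but the design and the order control the dependence between the $U_j$. This leads to

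$$\Lambda_q=\inf\{\mathbb E(U_1\cdots U_q):\text{ each }U_j\text{ is uniform on }[0,1]\}.$$

We have $\Lambda_1=1/2$ and $\Lambda_2=1/6$, the latter attained by $U_2=1-U_1$. Wang and Wang<sup>10</sup> give $\Lambda_3\approx0.05480$ and $\Lambda_4\approx0.01910$. We set $\Lambda_0=1$.

We construct maximally balanced designs, in the sense of Hong et al., that come arbitrarily close to this infimum. Their sensitivity tends to one, and their tests per individual approach

$$C_q\,p^{q/(q+1)},\qquad C_q=(q+1)\Lambda_q^{1/(q+1)}. \tag{1}$$

**HYPER read by columns:** For $q=2$, HYPER rotates a starting 1-factor. Rotation $g$ assigns its $t$th individual to pools $g-t$ and $g+t$. Here is part of the table for three rotations:

| | $t=3$ | $t=4$ | $t=5$ |
|---|---|---|---|
| $g=0$ | $-3,\ 3$ | $-4,\ 4$ | $-5,\ 5$ |
| $g=1$ | $-2,\ 4$ | $-3,\ 5$ | $-4,\ 6$ |
| $g=2$ | $-1,\ 5$ | $-2,\ 6$ | $-3,\ 7$ |

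Retesting by rows gives $U_1=U_2$, which has the largest possible expected product, $1/3$. Retesting by columns visits pool $-3$ from top to bottom and pool $5$ from bottom to top. This gives $U_2=1-U_1$. Thus HYPER's own pools attain (1) when the number of pools is much larger than the pool size.

**No adaptive order does better:** Allow any first round with at most $q$ pools per individual, in which two pools share $o(p^{-1/(q+1)})$ individuals. Pool sizes may vary, and each individual retest may depend on all earlier results. If the procedure uses $T$ tests and confirms a fraction $s$ of the positives in expectation, then

$$\mathbb ET/n\ \ge\ (s-o(1))\,C_q\,p^{q/(q+1)}. \tag{2}$$

Hong et al. compare methods by their effective screening capacity, which per test is $ns/\mathbb ET$. By (1) and (2), its maximum in this class, over sensitivities bounded away from zero, is asymptotically $1/(C_qp^{q/(q+1)})$. For $q=2$ this is $6^{1/3}\approx1.82$ times the capacity of HYPER.

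**Error-free testing with any number of stages:** Skipping misses a few positives, whereas noiseless HYPER misses none. The loss can be repaired by delaying each individual's last pool, so that anyone skipped still has two aliquots left. We show that the optimal constant for error-free procedures with $q+1$ aliquots lies between

$$Z_q^-=(q+1)\Big[(1-\tfrac1q)^{q-1}e^{-(q-1)}\Big]^{1/(q+1)}\quad\text{and}\quad Z_q^+=(q+1)\Big[(1-\tfrac1q)^{q-1}\Lambda_{q-1}\Big]^{1/(q+1)}, \tag{3}$$

where $0^0=1$. The lower bound places no restriction on overlaps or stages. It exceeds $B_q$ because $(1-1/q)^{q-1}>1/e$. In particular, Dorfman testing is asymptotically optimal among all error-free procedures with two aliquots.

**Table 1. Coefficients of $p^{q/(q+1)}$ in the number of tests per individual.**

| $q$ | Earlier error-free algorithm<sup>7;8</sup> | Counting bound $B_q$ | One pooled round, small overlaps: $C_q$ | Error-free: $Z_q^-$ to $Z_q^+$ |
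|---|---|---|---|---|
| 1 | 2 | 1.213 | 1.414 | 2 |
| 2 | 3 | 1.540 | 1.651 | 1.706 to 1.890 |
| 3 | 4 | 1.889 | 1.935 | 1.981 to 2.087 |
| 4 | 5 | 2.247 | 2.266 | 2.309 to 2.354 |

## Discussion

The constant $3$ shared by HYPER, double pooling and three-stage Dorfman testing is not forced by having three aliquots. Asymptotically, sequential retesting of HYPER designs saves 45% of the tests, and no low-overlap first round with two splits does better. If every positive must be found, a saving of 37% is possible and a saving of 44% is not.

Two questions remain. We do not know whether the overlap condition in (2) can be removed, and the bounds in (3) do not coincide for $q\ge2$.

The savings also have practical costs. Extra stages delay results. The one-round procedures may miss a fraction of order $p^{1/(q+1)}$ of the positives, which decays slowly. We have not modelled dilution or assay errors, so a laboratory would need to evaluate these procedures at its own prevalence and limit of detection.

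## Supplementary Methods

### Model and notation

The statuses $X_1,\dots,X_n$ are independent Bernoulli($p$) variables. A test is positive exactly when it contains a positive individual. An individual is *confirmed* when tested alone with a positive result. The total number of tests is $T$.

A *one-round procedure* tests $m$ pools fixed in advance, with each individual in at most $q$ of them. It then retests individuals singly, each at most once. These choices may depend on all earlier results and on private randomness. Its *sensitivity* $s$ is the expected number of positive retests divided by $np$.

An *error-free procedure with $q+1$ aliquots* is any adaptive procedure that places each individual in at most $q+1$ tests and always determines every status.

A design is *maximally balanced*<sup>2</sup> if everyone lies in $q$ pools, and both the pools and the $q$-sets of pools are used as evenly as possible.

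We write $L=p^{-1/(q+1)}$, so that $np^{q/(q+1)}=npL$. Logarithms are natural. The binary entropy $h$ satisfies

$$z\log(1/z)+z-z^2\le h(z)\le z\log(1/z)+z. \tag{4}$$

### Designs for sequential retesting

**Lemma 1.** *Suppose everyone lies in $q$ pools, pools have at most $k$ members, and two pools share at most one member. Give each individual a stage, at which they are either retested or skipped. Assume:*

*(i) an individual is retested only if each of their pools contains a positive and none contains someone confirmed at an earlier stage;*

*(ii) a positive individual is skipped only if one of their pools contains someone confirmed at an earlier stage.*

*Let $\ell_v(i)$ count the other members of pool $v$ whose stage is not earlier than that of $i$. Then*

$$\Pr(i\text{ is retested})\le p+p^q\prod_{v\ni i}\ell_v(i)+q^2(kp)^{q+1},\qquad \Pr(i\text{ is positive and skipped})\le qkp^2 .$$

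*Proof of Lemma 1.* By (ii), a skipped positive has another positive among their at most $qk$ poolmates. This gives the second bound.

For the first, suppose $i$ is negative and retested. Choose a positive member of each pool of $i$. These $q$ individuals are distinct, since the pools meet only in $i$. The probability that there is such a choice with nobody earlier than $i$ is at most $p^q\prod_v\ell_v(i)$.

Otherwise one chosen positive is earlier than $i$, and by (i) was skipped. By (ii), that individual shares a pool with someone confirmed still earlier, who by (i) lies in no pool of $i$. We have found $q+1$ distinct positives, for which there are at most $k^q\cdot q\cdot qk$ choices. A union bound finishes the proof. □

In a one-round procedure we retest exactly when the condition in (i) holds. Then (ii) holds as well. We call this the *skipping rule*.

**Proposition 2** (HYPER read by columns). *Let $m$ be even and $k<m$. Take the HYPER design with $q=2$ formed by $k$ consecutive rotations on $\mathbb Z_{m-1}\cup\{\infty\}$. For $0\le g<k$, individual $(g,0)$ has pools $\{g,\infty\}$, and individual $(g,t)$ has pools $\{g-t,g+t\}$ for $1\le t<m/2$. Apply the skipping rule with $(g,t)$ at stage $t$. Then*

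$$\frac{\mathbb ET}{n}\le\frac2k+p+(kp)^2\Big(\frac16+\frac{4k}m+4kp\Big),\qquad s\ge1-2kp.$$

*If $k\sim(6/p^2)^{1/3}$ and $m/k\to\infty$, the first bound is $(C_2+o(1))p^{2/3}$ and $s\to1$.*

*Proof of Proposition 2.* Each pool has one member from each rotation, and no pair of pools is repeated. Suppose $k\le t\le m/2-k$. The member of pool $g+t$ from rotation $g'$ has stage $t+g-g'$. The member of pool $g-t$ from that rotation has stage $t+g'-g$. The two counts in Lemma 1 are therefore $g$ and $k-1-g$, and their product averages to $(k-1)(k-2)/6$ over $g$.

The other values of $t$ account for a fraction at most $4k/m$ of the individuals, each with product at most $k^2$. Lemma 1 and $m/n=2/k$ give the result. □

**Banded designs.** For general $q$, let $A$ be a $k\times q$ array with entries in $\{1,\dots,N\}$. Define

$$F_{rj}=\frac{\#\{r':A_{r'j}\le A_{rj}\}}k,\qquad \lambda(A)=\frac1k\sum_{r=1}^k\prod_{j=1}^qF_{rj}.$$

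Repeating every row equally often does not change $\lambda(A)$.

There are arrays with $\lambda(A)$ arbitrarily close to $\Lambda_q$ whose columns are permutations of $1,\dots,N$. To obtain one, draw $N$ independent rows from a nearly optimal joint law of $(U_1,\dots,U_q)$ and replace each entry by its rank in its column. By the Glivenko–Cantelli theorem and the law of large numbers, $\lambda(A)\to\mathbb E(U_1\cdots U_q)$ almost surely as $N\to\infty$.

Fix $R\ge N$ and a prime $P>\max(k,q)$. The individuals are the triples $(t,r,z)\in\{1,\dots,R\}\times\{1,\dots,k\}\times\mathbb Z_P$. Individual $(t,r,z)$ has stage $t$ and lies in the pools

$$(j,\ t+A_{rj},\ z+jr),\qquad j=1,\dots,q. \tag{5}$$

A pool has at most one member from each row. Pools with the same $j$ are disjoint. For two pools with different $j$, the last coordinates determine the row of a common member, so there is at most one.

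In pool (5), the member from row $r'$ has stage $t+A_{rj}-A_{r'j}$. The count in Lemma 1 is therefore at most $kF_{rj}$. There are $n=RkP$ individuals and at most $q(R+N)P$ pools. Under (i) and (ii), the expected number of pool tests and retests per individual is thus at most

$$\frac qk\Big(1+\frac NR\Big)+p+(kp)^q\big(\lambda(A)+q^2kp\big). \tag{6}$$

Fix an array and repeat its rows so that $k\sim(\lambda(A)p^q)^{-1/(q+1)}$. Then $kp=O(1/L)$, and (6) becomes

$$\big(q+1+qN/R+o(1)\big)\,\lambda(A)^{1/(q+1)}p^{q/(q+1)}. \tag{7}$$

Taking $P\le2k$ gives batch size $n=O(p^{-2q/(q+1)})$ for fixed $R$.

**Theorem 3** (Construction with one pooled round). *Fix $q\ge1$ and $\varepsilon>0$. For all small $p$ there is a one-round procedure on $n=O(p^{-2q/(q+1)})$ individuals with*

$$\mathbb ET\le(C_q+\varepsilon)np^{q/(q+1)},\qquad s=1-O(p^{1/(q+1)}).$$

*Its design is maximally balanced, any two pools share at most one individual, and the number of stages depends only on $q$ and $\varepsilon$.*

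*Proof of Theorem 3.* Use (5) with the middle coordinate reduced modulo $R$, and apply the skipping rule. Every pool now has exactly $k$ members, and overlaps are still at most one. For $q\ge2$ no $q$-set of pools is repeated, and for $q=1$ the $q$-sets are the pools themselves. The design is therefore maximally balanced.

The bound $kF_{rj}$ still holds for $N\le t\le R-N$. Bounding the counts by $k$ at the other stages adds at most $2N/R$ to $\lambda(A)$ in (6). Choose $\lambda(A)$ close to $\Lambda_q$, then $R$ large, and $k$ as in (7). Finally, Lemma 1 gives $s\ge1-qkp$. □

### A lower bound for arbitrary adaptive retesting

**Theorem 4** (Optimality with small overlaps). *Fix $q\ge1$ and a function $u=u(p)\ge1$ with $u=o(p^{-1/(q+1)})$. Every one-round procedure in which any two pools share at most $u$ individuals satisfies*

$$\mathbb ET\ge(s-o(1))\,C_q\,np^{q/(q+1)}$$

*as $p\to0$, uniformly over $n$ and the procedure.*

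The main step shows that, for almost every positive individual, the posterior just before their test is close to a product with one factor per pool. The ratio of the product to the posterior has mean at most $1+o(1)$, by a martingale argument. Its mean logarithm is at least $-o(1)$, by an entropy argument. Together these force the ratio to be close to one.

*Proof of Theorem 4.* Consider any sequence of procedures with $p\to0$. We may assume $m\le C_qnpL$, since otherwise the bound is immediate. Set

$$\eta=(u/L)^{1/(2q)},\qquad \kappa=(uL)^{-1/2}.$$

Then $\eta\to0$, $\kappa u=\eta^q$ and $\kappa L=\eta^{-q}$.

**Step 1: removing small pools.** While some pool has fewer than $\eta L^q$ members, delete it and delete its members from the population. At most $m\eta L^q=o(n)$ individuals are deleted.

A procedure on the remaining population can simulate the original one by drawing the deleted statuses privately. It uses no more tests and has sensitivity at least $s-o(1)$. We may therefore assume that $m=O(npL)$ and that every pool $v$ is positive with probability

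$$x_v\ge1-e^{-\eta/L}\ge\eta/(2L).$$

**Step 2: posteriors and pool weights.** For the analysis, continue after the procedure stops by testing everyone not yet retested, at no charge. Let $\pi_i$ be the conditional probability that $X_i=1$, given the private randomness and all results just before $i$ is tested. If $G_i$ is known at that time, then $\mathbb E(X_iG_i)=\mathbb E(\pi_iG_i)$. Define

$$\mathbb E^*G=\frac1{np}\,\mathbb E\sum_iX_iG_i .$$

This is expectation under a probability measure $\Pr^*$, which describes a typical positive individual. Under $\Pr^*$, we have $\pi>0$ almost surely.

Put $\bar\pi_i=\pi_i\mathbf 1\{\pi_i\le\kappa\}$. Give each negative pool the weight $W_v=0$, and each positive pool the weight

$$W_v=1+\Big(\frac1{x_v}-1\Big)\prod_{i\in v\text{ tested so far}}\frac{1-X_i}{1-\bar\pi_i}.$$

Each $W_v$ is a nonnegative supermartingale with initial mean one. One test multiplies it by at most $(1-\kappa)^{-1}$. It equals one once a member of $v$ has been confirmed. Let $W_{v,i}$ be its value just before $i$ is tested, and put

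$$\rho_i=\frac p{\pi_i}\prod_{v\ni i}W_{v,i}.$$

**Step 3: the mean of $\rho$.** Fix $i$. Call an individual *shared* if they lie in at least two pools of $i$. There are at most $q^2u$ shared individuals.

If all pools of $i$ are positive, then either a shared individual is positive or each of these pools has a positive unshared member. The sets of unshared members are disjoint. Hence this event has probability at most $q^2up+\prod_{v\ni i}x_v$, and the initial mean of $\prod_{v\ni i}W_v$ is at most

$$1+q^2up\,(2L/\eta)^q=1+q^22^q\eta^q .$$

Testing an unshared individual changes at most one factor of this product, so it does not increase the product in conditional mean. Testing a shared individual multiplies the product by at most $(1-\kappa)^{-q}$. The product is therefore a supermartingale once it is discounted by $(1-\kappa)^q$ at each shared test.

The moment just before $i$ is tested is a bounded stopping time. Optional stopping gives

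$$\mathbb E^*\rho\le\frac1n\sum_i\mathbb E\prod_{v\ni i}W_{v,i}\le(1-\kappa)^{-q^3u}\,(1+q^22^q\eta^q)=1+o(1). \tag{8}$$

**Step 4: the mean of $\log\rho$.** Call a pool *open* if it is positive and has no confirmed member. Let $\psi(y)=h(y)/y$. Give pool $v$ the potential $\psi(1/W_v)$ while it is open, and zero otherwise. This potential has initial mean $h(x_v)$ and final value zero.

Suppose $v$ is open, $y=1/W_v$, and a member with posterior $\pi$ is tested. If $\pi\le\kappa$, a negative result changes $y$ to $y'=y(1-\pi)/(1-\pi y)$. Computing the entropy of the distribution $(\pi y,(1-\pi)y,1-y)$ in two ways gives

$$h(\pi y)+(1-\pi y)h(y')=h(y)+y\,h(\pi).$$

By this identity and (4), the expected drop in potential is

$$\psi(y)-(1-\pi)\psi(y')=\frac{h(\pi y)}y-h(\pi)\le\pi\log\frac1y+\pi^2 .$$

If $\pi>\kappa$, a negative result leaves $y$ unchanged, and the expected drop is $\pi\psi(y)\le\pi\log(1/y)+\pi$. There is no drop when $v$ is not open. Since $W_{v,i}\ge1$ whenever $i\in v$ is positive, summing the drops gives

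$$h(x_v)\le\mathbb E\sum_{i\in v:\,X_i=1}\big(\log W_{v,i}+\kappa+\mathbf 1\{\pi_i>\kappa\}\big). \tag{9}$$

The completed procedure reveals every status. The entropy chain rule, conditional on the private randomness, gives

$$nh(p)\le\sum_vh(x_v)+\sum_i\mathbb Eh(\pi_i).$$

Insert (9), apply (4) to $h(p)$ and $h(\pi_i)$, and divide by $np$. This yields

$$\mathbb E^*\log\rho\ge-p-q\kappa-q\Pr{}^*(\pi>\kappa). \tag{10}$$

**Step 5: the distribution of the weights.** The maximal inequality for nonnegative supermartingales gives $\Pr(\sup W_v\ge1/y)\le y$. Among the positive members of $v$, only the first one tested can have $W_{v,i}>1$. Hence, for $0<y<1$,

$$\mathbb E^*\,\#\{v\ni i:1/W_{v,i}\le y\}\le\frac{my}{np}.$$

List the numbers $1/W_{v,i}$ for $v\ni i$, pad the list with ones to length $q$, and shuffle it uniformly. Call the result $Y_1,\dots,Y_q$. Put $\sigma=qnp/(m+qnp)$, so that $\sigma\le1$ and $1/\sigma=O(L)$. Then

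$$\Pr{}^*(Y_j\le y)\le y/\sigma\quad\text{for all }y>0,\qquad\text{and}\qquad\frac1\pi=\frac{\rho\,Y_1\cdots Y_q}p. \tag{11}$$

**Step 6: $\rho$ is close to one.** Let $f(\rho)=\rho-1-\log\rho\ge0$. By (8) and (10),

$$\mathbb E^*f(\rho)\le o(1)+q\Pr{}^*(\pi>\kappa).$$

By (11), all the $Y_j$ exceed $\sqrt\eta/L$ outside an event of $\Pr^*$-probability $O(\sqrt\eta)$. If they do and $\pi>\kappa$, then

$$\rho\le\frac{\eta^{-q/2}}{\kappa L}=\eta^{q/2},$$

so $f(\rho)\ge2q$ for small $p$. It follows that $q\Pr^*(\pi>\kappa)\le o(1)+\frac12\mathbb E^*f(\rho)$. Therefore $\mathbb E^*f(\rho)=o(1)$, and $\rho\to1$ in $\Pr^*$-probability.

**Step 7: counting retests.** Let $D$ be the event that the individual is retested before the original procedure stops. Then $\Pr^*(D)=s$. Choose $\delta\to0$ slowly enough that $D'=D\cap\{\rho\ge1-\delta\}$ has probability $s'=s-o(1)$. We may assume $s'>0$. The expected number of retests is at least

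$$np\,\mathbb E^*(\mathbf 1_D/\pi)\ge(1-\delta)\,n\,\mathbb E^*(\mathbf 1_{D'}Y_1\cdots Y_q).$$

Conditional on $D'$, the distribution function of each $Y_j$ is at most $y/(s'\sigma)$, by (11). Applying the randomized probability integral transform to each coordinate gives uniform variables $U_j$ with $Y_j\ge s'\sigma U_j$. The last expectation is therefore at least $s'(s'\sigma)^q\Lambda_q$.

Adding the $m$ pool tests and using the inequality of arithmetic and geometric means,

$$\mathbb ET+qnp\ge\frac{qnp}\sigma+(1-\delta)\,n\,(s')^{q+1}\sigma^q\Lambda_q\ge(q+1)\,s'\,n\big((1-\delta)\Lambda_qp^q\big)^{1/(q+1)}.$$

Since $qnp=o(npL)$, the theorem follows. □

### Error-free testing

**Theorem 5** (Error-free testing with $q+1$ aliquots). *Fix $q\ge1$, and define $Z_q^\pm$ by (3).*

*(a) Every error-free procedure with $q+1$ aliquots has $\mathbb ET\ge(Z_q^--o(1))np^{q/(q+1)}$ as $p\to0$, uniformly in $n$.*

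*(b) For every $\varepsilon>0$ and all small $p$, there is such a procedure on $n=O(p^{-2q/(q+1)})$ individuals with $\mathbb ET\le(Z_q^++\varepsilon)np^{q/(q+1)}$. Its number of stages depends only on $q$ and $\varepsilon$.*

*(c) The ratio $Z_q^+/Z_q^-$ is at most $(e/2)^{1/3}<1.11$, and it tends to one as $q\to\infty$.*

*Proof of Theorem 5(a).* By averaging, it suffices to treat deterministic procedures. An individual is *cleared* after appearing in a negative test. We may remove cleared individuals from later tests and omit any test whose result is already implied.

We claim that an individual's $(q+1)$th test contains nobody else. Suppose it contains $i$, for whom it is the last test, and another individual. Let $V$ be the set of individuals not cleared before this test. The set of positives could be $V$. It could also be $V\setminus\{i\}$: otherwise $i$ would be the only uncleared member of an earlier positive test, and the present result would be implied. Both sets make the present test positive, and $i$ is never tested again. The procedure cannot distinguish them, a contradiction.

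Call an individual a *survivor* after $q$ positive tests. Call a test *main* if it contains nobody who is already a survivor. Everyone enters at most $q$ main tests, and by the claim every other test is an individual test of a survivor. Each negative survivor must receive such a test, since otherwise making them positive would change no result. If there are $T_0$ main tests, $S$ survivors and $K$ positives, then

$$T\ge T_0+S-K. \tag{12}$$

For each main test, record its result. If it is positive, also record the statuses of the $\ell$ individuals for whom it is the $q$th test. The earlier records determine the next main test and its value of $\ell$, or determine that there is none. The complete record determines $X$.

Fix $\theta\in(0,1)$ and a small $c>0$, and put

$$a=\theta e^{1-\theta}c,\qquad b=\frac c{\theta+a}.$$

Then $a,b<1$ and $c-ab=\theta b$. Give a negative record the weight $e^{-c}$. Give a positive record that specifies $J$ positives among the $\ell$ new survivors the weight $e^{-c(1+\ell)}a^{\max(1,J)}b^J$.

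The weights of the positive records at one step sum to at most $e^{-c}$ times

$$e^{-c\ell}\big(a+(1+ab)^\ell-1\big)\le a(1+b\ell)e^{-\theta b\ell}\le\frac{ae^{\theta-1}}\theta=c.$$

The first inequality uses $(1+ab)^\ell-1\le ab\ell e^{ab\ell}$, and the second maximizes $(1+z)e^{-\theta z}$ over $z$. All weights at one step thus sum to at most $e^{-c}(1+c)\le1$. The products $Q(X)$ of the weights along complete records therefore satisfy $\sum_XQ(X)\le1$.

A positive main test contains at least $\max(1,J)$ positives, so these exponents sum to at most $qK$. The exponents $J$ sum to at most $K$. Hence

$$Q(X)\ge e^{-c(T_0+S)}(a^qb)^K.$$

Gibbs' inequality gives $nh(p)\le-\mathbb E\log Q(X)$. Combining it with (4) and (12),

$$\mathbb ET+np\ge\frac{np}c\Big(\log\frac{a^qb}p+1-p\Big).$$

Choose $c^{q+1}=p\,e^{q\theta}\theta^{1-q}$. Then $a^qb/p\to e^q$ as $p\to0$, so

$$\mathbb ET\ge(q+1-o(1))\big(\theta^{q-1}e^{-q\theta}\big)^{1/(q+1)}np^{q/(q+1)}.$$

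Take $\theta=1-1/q$ if $q\ge2$, and take $\theta$ arbitrarily small if $q=1$. □

*Proof of Theorem 5(b).* For $q=1$, use Dorfman testing. For $q\ge2$, take an $N\times(q-1)$ array $A'$ with permutation columns and $\lambda(A')$ close to $\Lambda_{q-1}$. Append a column whose entries all equal $N+1$. Stack the $q$ arrays obtained by cyclically shifting the columns, and call the result $A$.

In each column of $A$, the fraction of entries at most $w$ is $(1-1/q)w/N$ for $w\le N$, and is one for $w=N+1$. Hence

$$\lambda(A)=(1-1/q)^{q-1}\lambda(A').$$

Repeat the rows as in (7) and use design (5), without reduction modulo $R$. Each individual has exactly one pool corresponding to the entry $N+1$, which we call their *last pool*.

Test pools with middle coordinate $y$ at stage $y-N-1$, or at the outset if $y-N-1<1$. An individual of stage $t$ then has their last pool tested at stage $t$, and their other $q-1$ pools tested earlier. Their last pool has no member of an earlier stage. Everyone is included in their $q-1$ earlier pools. At stage $t$, treat each individual of that stage as follows.

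1. If one of their earlier pools tested negative, declare them negative and leave them out of their last pool.
2. Otherwise, if one of those pools has a member confirmed at an earlier stage, *defer* them and leave them out of their last pool.
3. Otherwise, include them in their last pool. Retest them individually if it tests positive, and declare them negative if it does not.

Conditions (i) and (ii) of Lemma 1 hold. So (7), with $N+1$ in place of $N$, bounds the tests used so far.

Only the deferred individuals remain undetermined, and each has two aliquots left. A deferred negative has distinct positives in each of $q-1$ pools. The expected number deferred is therefore at most $n(p+(kp)^{q-1})=O(npL^2)$. By Lemma 1, the expected number of deferred positives is at most $nqkp^2=O(np/L)$.

Apply Dorfman testing to the deferred individuals, in groups of size $\lceil L^{3/2}\rceil$. There are no more positive groups than deferred positives, so this takes $1+O(np\sqrt L)=o(npL)$ tests in expectation. Every individual has now been in a negative test or been tested alone, and nobody has entered more than $q+1$ tests. Choosing $\lambda(A')$ close to $\Lambda_{q-1}$ and then $R$ large proves the claim. □

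*Proof of Theorem 5(c).* The ratio equals $(e^{q-1}\Lambda_{q-1})^{1/(q+1)}$. The values of $\Lambda_1,\Lambda_2,\Lambda_3$ quoted in Results give $e^j\Lambda_j\le e/2$ for $j=1,2,3$. Split the $q-1$ variables into at most $(q+1)/3$ independent groups, each of size at most three. This gives $e^{q-1}\Lambda_{q-1}\le(e/2)^{(q+1)/3}$, which is the first assertion.

For the second, let $U$ be uniform. The fractional parts of $U+i/j$, for $i=1,\dots,j$, are uniform and have product at most $j!/j^j$. Jensen's inequality gives $\Lambda_j\ge e^{-j}$. Thus $1\le e^j\Lambda_j\le e^jj!/j^j=O(\sqrt j)$, and the ratio tends to one. □
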